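# How Much Does One Decision Rely on Another? Cuts and Circulations in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance graph of a multi-agent influence diagram (MAID) records whether optimizing one decision requires knowing the rule used at another. We ask *how much* of that rule must be known. We give each edge of the relevance graph a capacity, computed from minimum cuts, and show that a summary consisting of that many real numbers always suffices. When all variables have at least three values, this is optimal for continuous summaries in the worst case, up to a factor depending only on the number of nodes. We then show that, after a generic perturbation of incentives, the randomization in any equilibrium forms a circulation that respects the capacities. Finally, for any fixed graph with sufficient recall, we compute an exact Nash equilibrium in polynomial time whenever every relevance cycle contains an edge of bounded capacity. For graphs with one decision per agent, private types and costs, and no large variable known exactly to two agents, the remaining cases are PPAD-hard, provided the constant that bounds the small domains is large enough.

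## 1 Introduction

Koller and Milch [2001] introduced MAIDs together with a qualitative notion of *strategic relevance*, and gave a sound and complete graphical test for it. Their equilibrium algorithm splits the resulting *relevance graph* into strongly connected components (SCCs) and hands each component to a general game solver. They asked what the cycles inside a component mean, and whether they can be exploited.

An edge of the relevance graph can stand for very different things. One agent may need every entry of another's decision rule. She may instead need only the probability of a single event that the rule influences. Either edge can close a cycle and so prevent any decomposition.

In this paper we measure the difference. The *dimension* of an edge is the number of real parameters in the smallest continuous summary of one rule from which the other decision can be optimized. We define a graphical quantity, the *capacity* of the edge, and show that it bounds the dimension (Theorem 1). For a graph with n nodes and domains of size at least three, some parameterization comes within a factor 4ⁿ of this bound, however large the domains are (Theorem 2).

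The relevance graph thus becomes a flow network, and what flows in it is randomization. For almost every perturbation of the agents' incentives, the numbers of free mixing probabilities at the decisions, in any equilibrium, are the throughputs of an integer circulation within the capacities (Theorem 3).

We then turn to computation. Fix a graph with sufficient recall, and let some variables have bounded domains while the others grow. If every relevance cycle has an edge of bounded capacity, an exact equilibrium can be found in polynomial time (Theorem 4). The whole game may be one SCC, and every agent may have exponentially many pure strategies. Under the restrictions listed in the abstract, a single cycle without such an edge makes the problem PPAD-hard (Theorem 5).

## 2 MAIDs and Requisite Factors

We begin with a game that the SCC decomposition cannot simplify.

**Example 1.** Alice, Bob and Carol own land along a stream. Each independently learns one of q private types, and they simultaneously choose among q building plans. Carol's utility depends on all the plans and types. Bob's depends on his own and Alice's. Alice cares about her own plan and type, and about whether the stream floods, which depends in an arbitrary way on Bob's and Carol's plans. The relevance graph is strongly connected, and each agent has q^q pure strategies. Yet Alice needs to know only the probability of a flood.

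A MAID is a directed acyclic graph of chance, decision and utility nodes. We write n for the number of nodes. We call the chance and decision nodes *variables*; they have finite domains. Each chance variable has a conditional probability distribution (CPD). Each utility node is childless and is a real function of its parents. Decisions and utility nodes belong to agents, and each agent maximizes the expected sum of her utility nodes.

The *family* of a variable is Fa(V) = {V} ∪ Pa(V). A *context* of a decision D is an instantiation pa of Pa(D), and a *rule* gives a distribution on dom(D) for each context. A rule is *optimal* for a profile of rules if it maximizes its owner's expected utility with all other rules fixed. A profile is a *Nash equilibrium* if no agent gains by changing any set of her rules.

Let 𝒰_D be the set of utility nodes of D's owner that descend from D. A decision E ≠ D is *s-reachable* from D if a new parent of E would be d-connected to some U ∈ 𝒰_D given Fa(D). In that case we put an edge D → E in the relevance graph. The MAID has *sufficient recall* [Milch and Koller, 2008] if no cycle of this graph consists of one agent's decisions. Perfect recall implies sufficient recall.

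We need a more explicit form of s-reachability. Fix D and U ∈ 𝒰_D, and let A be the set of variables that are ancestors of U. The *factors* are U itself, with scope Pa(U), and the CPD or rule of each V ∈ A∖{D}, with scope Fa(V). Two variables are adjacent if they share a scope. Let K be the set of variables joined to Pa(U) by a path that avoids Fa(D). A factor is *requisite* if it is U or its scope meets K. Let H(D,U) be the undirected graph obtained by making each requisite scope a clique.

By the moralization criterion for d-separation [Lauritzen et al., 1990], E is s-reachable from D exactly when its rule is requisite for some U ∈ 𝒰_D.

Requisite scopes lie in K ∪ Fa(D). Let N_U(pa,d) be the product of the requisite factors, summed over the values of K. Define Z_U(pa,d) in the same way, omitting the factor U. The other factors do not involve K, so they cancel when we condition on Fa(D). Hence, if pa has positive probability, every Z_U(pa,d) is positive, and choosing d in context pa yields from 𝒰_D the expected utility

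Q_D(pa,d) = Σ_{U ∈ 𝒰_D} N_U(pa,d) / Z_U(pa,d).  (1)

A rule is optimal exactly when it uses only maximizers of Q_D(pa,·) at every context of positive probability.

## 3 The Capacity of a Relevance Edge

We first say what it means to know enough about a rule.

**Definition 1.** Fix the rules at all decisions other than D and E. An *r-dimensional summary* of E for D is a continuous map φ from the rules at E to ℝ^r with the following property: for each value y of φ, some rule at D is optimal against all rules in φ⁻¹(y). The *dimension* dim(D,E) is the least r such that a summary exists for every choice of the fixed rules.

Dimension zero means that, given the other rules, one rule at D serves against everything E might do. Continuity prevents us from packing many numbers into the digits of one.

Dimension depends on the numbers in the MAID. Its graphical counterpart depends only on the graph and the domain sizes.

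**Definition 2.** Suppose the rule at E is requisite for U ∈ 𝒰_D. A *cut* is a set S of variables of H(D,U) that meets every path from Fa(E) to Fa(D), including one-vertex paths. Its *weight* is ∏_{V∈S} |dom(V)|. Let κ_U(D,E) be the least weight of a cut, or 0 if the rule at E is not requisite. The *capacity* is

c(D,E) = 2 Σ_{U ∈ 𝒰_D} κ_U(D,E).

The capacity is positive exactly on the edges of the relevance graph. After taking logarithms, computing κ_U is a minimum vertex cut problem. In Example 1, the flood variable is a cut for both edges leaving Alice's decision, so each has capacity at most 4 for every q.

**Lemma 1.** *Let ℰ be a set of decisions whose rules are requisite for U ∈ 𝒰_D, and let S be a cut for each of them. There are two tables μ and μ′, indexed by the instantiations of S and multilinear in the rules, such that N_U and Z_U are multilinear functions of μ, μ′ and the factors other than the rules at ℰ.*

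*Proof.* Let F be the set of variables reachable in H(D,U) − S from the families of the decisions in ℰ. Then F misses Fa(D), so F ⊆ K. Call a requisite factor *far* if it is a rule at ℰ or its scope meets F. Far scopes lie in F ∪ S. Let μ be the product of the far factors, summed over F. Define μ′ likewise, omitting U if U is far. No other factor involves F, so we can perform the sums over F first in N_U and Z_U. This replaces the far factors by μ and μ′ respectively. ∎

**Theorem 1 (Soundness).** *In every MAID, dim(D,E) ≤ c(D,E). The summary can be taken linear in the rule at E.*

*Proof.* For each U for which E's rule is requisite, apply Lemma 1 to {E} and a minimum cut. Let φ list all the resulting tables. A value of φ determines every N_U and Z_U. Choose a maximizer of (1) at each context where all its denominators are positive, and choose arbitrarily elsewhere. The latter contexts have probability zero, so this rule is optimal throughout the fiber of φ. ∎

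For the converse we use a construction that returns in Section 6. In a *filter*, each variable has a set of *labels* and one further value ⊥. If a parent of V is ⊥, then so is V. Otherwise V draws a label from a fixed prior and keeps it with probability f_V, becoming ⊥ if it does not. Here f_V is any [0,1]-valued function of the drawn label and the parents' labels. A utility node is 0 if one of its parents is ⊥. Since ⊥ propagates downward, only instantiations in which all ancestors of U are labeled contribute to the expectation of U.

Labels will be tuples, with one entry for each of several chosen paths, called *wires*, that pass through the variable. A variable on no wire has a single label. Each edge of a wire carries a *test*, a [0,1]-valued function of the two entries at its ends. We assign the test to a factor whose scope contains both ends, and multiply the corresponding f_V, or the utility, by it.

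**Theorem 2 (Completeness).** *Fix a MAID graph and domains of size at least three. For every edge D → E of the relevance graph, there are CPDs and utilities for which dim(D,E) ≥ 4⁻ⁿ c(D,E).*

*Proof.* Choose U to maximize κ_U(D,E), and set all other utilities to zero. Let w_V ≥ 0 be the largest integer with 2^{w_V+1} + 1 ≤ |dom(V)|, so that 2^{w_V} ≥ |dom(V)|/4. By the integral max-flow min-cut theorem, H(D,U) contains

p = min_{cuts S} Σ_{V∈S} w_V

paths from Fa(E) to Fa(D), with each V on at most w_V of them. Shorten the paths so that they meet Fa(D) only at their last vertices. There are at most n − |𝒰_D| variables, and c(D,E) ≤ 4^{|𝒰_D|} κ_U(D,E). Hence 2^p ≥ 4⁻ⁿ c(D,E).

Use these p paths as wires. Add a *sign wire* from Fa(E) to Pa(U) inside K, which exists because E's rule is requisite. Entries are ±1, priors are uniform, and every test is the indicator of equality, assigned to a requisite factor. The domains have room for these labels and ⊥, and surplus values are treated as ⊥. Let U be the last entry of the sign wire times the tests assigned to U. This filter defines the CPDs, and also the fixed rules in Definition 1.

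For each unit vector y = (y_i) indexed by i ∈ {±1}^p, define a rule τ_y at E by multiplying f_E by (1 + s·y_i)/2. Here s is the first entry of the sign wire and i lists the first entries of the other wires. All of these lie in Fa(E).

Consider a labeled instantiation (pa,d) of Fa(D) whose wire entries form the tuple i. Exactly two labelings of A extend it and pass all the tests, one for each sign s. Under τ_y we therefore have

P(pa) Q_D(pa,d) = γ Σ_{s=±1} s(1 + s·y_i)/2 = γ y_i

for a constant γ > 0. At least one of the two labelings has positive weight, so P(pa) > 0. Also Q_D(pa,⊥) = 0, since D is an ancestor of U.

Suppose φ is a summary of dimension less than 2^p. By the Borsuk–Ulam theorem, φ(τ_y) = φ(τ_{−y}) for some y. Choose i with y_i ≠ 0 and a corresponding (pa,d). The function Q_D(pa,·) is nonconstant, and passing from τ_y to τ_{−y} multiplies it by a negative number. The two versions have no common maximizer, so no rule is optimal against both. This is a contradiction. ∎

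In particular, for a fixed graph with all domains of size q, the worst-case dimension is Θ(q^w). The exponent w is the largest number of vertex-disjoint paths between the two families in any one graph H(D,U) for which E's rule is requisite.

## 4 Randomization as a Circulation

An agent randomizes only where others keep her indifferent, and they generically need free mixing probabilities to do so. An edge of small capacity can transmit only a few such constraints. To make this precise, we first remove accidental ties.

**Definition 3.** Let 0 ≤ ε < 1, and let β assign a real *bonus* to each triple (D,pa,d). For a profile σ, let σ^ε mix every rule with the uniform rule, giving the latter weight ε. A context is *reached* if it has positive probability under σ^ε. We call σ an *(ε,β)-equilibrium* if, at every reached context, it uses only maximizers of Q_D + β, where Q_D is computed under σ^ε.

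If each agent has one decision, a (0,β)-equilibrium is simply a Nash equilibrium of the game with the bonuses added to the utilities. For ε > 0 the set of reached contexts does not depend on σ, and we call these contexts *live*. On live contexts Q_D is continuous in σ, so Kakutani's theorem gives an (ε,β)-equilibrium.

**Lemma 2.** *Under sufficient recall, any limit of (ε,β)-equilibria with ε > 0 and (ε,β) → 0 is a Nash equilibrium.*

*Proof.* Let σ be an (ε,β)-equilibrium. Order one agent's decisions D_1,…,D_r so that D_j is not s-reachable from D_i when j < i. Starting from σ^ε, switch them in this order to arbitrary new rules. When we switch D_i, none of the rules already changed is requisite for it, so formula (1) is unchanged. Every context of positive probability is live. The switch therefore gains O(ε + ‖β‖_∞), with a constant depending only on the MAID. Sum over i and pass to the limit. ∎

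The *randomization* at D is

m_D(σ) = Σ_{pa reached} (|support of σ_D(·|pa)| − 1).

A *circulation* assigns an integer 0 ≤ f(D,E) ≤ c(D,E) to each relevance edge, so that inflow equals outflow at every decision. This common value is the *throughput* of the decision.

**Theorem 3.** *Fix any MAID and any 0 ≤ ε < 1. For almost every β, every (ε,β)-equilibrium σ has a circulation whose throughput at each decision D is exactly m_D(σ).*

*Proof.* Fix the set of reached contexts and the supports there; there are finitely many possibilities. Put m = Σ_D m_D, and assume m > 0. Pick a reference action in each support. The probabilities of the other supported actions range over an open set in ℝ^m.

Let G map these probabilities to the m differences between Q_D at a supported action and Q_D at the reference action. These are conditional expectations given events of positive probability. Thus G is smooth and does not depend on the rules at unreached contexts.

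In equilibrium, G equals the negative of the corresponding vector of bonus differences, which is a surjective linear function of β. By Sard's theorem, for almost every β this vector is a regular value of G. The Jacobian J of G is then nonsingular at every equilibrium with these supports.

Divide J into blocks J_{DE}, with D's differences as rows and E's probabilities as columns. The diagonal blocks vanish, because D's rule does not occur in (1). By Lemma 1, D's differences depend on E's rule only through c(D,E) table entries. Hence rank J_{DE} ≤ c(D,E).

A permutation in the expansion of det J sends a set R_{DE} of D's rows to a set C_{DE} of E's columns. Group the permutations according to these sets. Each group sums to

± ∏_{D,E} det J[R_{DE}, C_{DE}].

Some group has a nonzero sum. For that group put f(D,E) = |R_{DE}|, which is at most rank J_{DE}. The sets R_{DE} partition D's rows and the sets C_{ED} partition D's columns. So outflow and inflow at D both equal m_D. ∎

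**Corollary 1.** *Every MAID with sufficient recall has a Nash equilibrium σ with the following property. For each decision D, m_D(σ) is at most the total capacity of any set of edges that meets all relevance cycles through D.*

*Proof.* Take (ε,β)-equilibria with ε > 0, with β outside the null set of Theorem 3, and with (ε,β) → 0. Pass to a convergent subsequence with constant supports. The limit is a Nash equilibrium by Lemma 2, and supports can only shrink in the limit. Finally, decompose the circulation into simple cycles. Each cycle through D uses an edge of the given set. ∎

Koller and Milch asked about an SCC consisting of a single directed cycle of three decisions. Theorem 3 says that the three generically randomize by *exactly the same amount*, limited by the smallest capacity on the cycle. In Example 1, every cycle uses one of Alice's two outgoing edges. For any q and any payoffs, there is therefore an equilibrium in which at most eight types of each agent randomize.

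## 5 Computing Equilibria

Fix a MAID graph and a constant b, and mark each variable as *bounded* or *large*. An instance specifies domains, of size at most b for bounded variables, together with rational CPDs and utilities. Domains and tables are listed explicitly. In this section, constants may depend on the graph and on b.

**Definition 4.** A relevance edge D → E is *wide* if, for some U for which E's rule is requisite, H(D,U) has a path of large variables from Fa(E) to Fa(D).

If an edge is not wide, the bounded variables form a cut for every such U. So the wide edges are exactly those whose capacity is unbounded over all instances.

**Theorem 4.** *For a fixed marked graph with sufficient recall and no cycle of wide edges, and for fixed b, an exact Nash equilibrium can be computed in deterministic polynomial time. Its probabilities are output as real algebraic numbers.*

Corollary 1 does not suffice for this, since even the pure rules are exponentially many. Our idea is to treat the tables crossing the small cuts as unknowns, and to run backward induction symbolically along the wide edges.

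We use two standard facts about polynomials with rational coefficients in a fixed number of variables [Basu et al., 2006]. First, we can list all sign vectors that a family of them realizes. Second, we can decide whether a set defined from them by a first-order formula is nonempty, and find a real algebraic point in it. Both tasks take time polynomial in the length of the description and in the degrees.

Order the decisions D_1,…,D_k so that wide edges leaving D_i go to decisions D_j with j < i. For each i and each U ∈ 𝒰_{D_i}, apply Lemma 1 to the requisite decisions D_j with j > i, taking S to be all bounded variables of H(D_i,U). List the entries of all the resulting tables as z ∈ ℝ^r, where r is a constant. Then

Q_{D_i}(pa,d) = R_{i,pa,d}(z, rules at D_1,…,D_{i−1}),  (2)

where each R is a rational function of constant degree, computable in polynomial time. Its denominator is positive when pa is live and the arguments come from a fully mixed profile. From now on we fix an arbitrary action at each context that is not live.

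A *pattern* at D_i specifies a nonempty set B(pa) of actions for each live context. Its *excess* is Σ_pa (|B(pa)| − 1). The rules supported on a pattern of excess s are described by s free probabilities. The pattern of an (ε,β)-equilibrium consists of the sets of all maximizers of Q + β. The next lemma supplies explicit bonuses that keep its excess small.

**Lemma 3.** *We can compute polynomially bounded positive integers e_u, one for each triple u = (D,pa,d), such that the bonuses β_u(t) = t^{e_u} have the following property. For each 0 < ε < 1 and all but finitely many t, the pattern of every (ε,β(t))-equilibrium has excess at most r at every decision.*

*Proof.* Fix ε and an (ε,β)-equilibrium. Suppose D_i is the first decision with excess greater than r, and let s ≤ kr be the total excess before it. Take s independent tie equations at the earlier decisions and r+1 at D_i. By (2), they equate v+1 linearly independent differences of bonuses with rational functions of only v = r+s unknowns, namely z and the earlier free probabilities.

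Write these functions over a common denominator, with all degrees at most a constant h. Choose a constant Δ such that

binom(Δ+v+1, v+1) > binom(hΔ+v, v) for all v ≤ (k+1)r.

The left side counts the monomials of degree at most Δ in the v+1 functions. After multiplication by the Δ-th power of the denominator, these lie in a space whose dimension is the right side. They are therefore linearly dependent. It follows that β is a zero of a nonzero polynomial of degree at most Δ. For fixed ε, this polynomial can be taken from a finite list, with one member for each choice of earlier patterns and selected equations.

Number the triples u = 1,…,M. Put W = ΔM^Δ + 1 and e_u = Σ_{j=0}^{Δ} u^j W^j. Consider a multiset of at most Δ indices. The base-W digits of the sum of their exponents are its power sums of orders 0,…,Δ, and these determine the multiset by Newton's identities. Distinct monomials of degree at most Δ thus become distinct powers of t. Every polynomial on the list remains nonzero after the substitution, and so has finitely many roots. ∎

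**Algorithm 1**

1. Let 𝓛_0 contain the empty sequence of patterns.
2. For i = 1,…,k, and for each sequence in 𝓛_{i−1}:
   - Regard z, ε, t and the free probabilities x of the sequence as unknowns. Substitute the ε-mixed rules into (2) and add β(t).
   - List the realizable sign vectors of the denominators of these functions, together with the numerators of their pairwise differences within each live context.
   - Each sign vector with positive denominators determines a pattern of maximizers at D_i. If its excess is at most r, append it to the sequence and put the result in 𝓛_i.
3. For each sequence in 𝓛_k, form the set of all (ε,t,x) such that 0 < ε < 1 and x describes an (ε,β(t))-equilibrium supported on the sequence.
4. Find a point (0,0,x) in the closure of one of these sets, and output the profile x.

*Proof of Theorem 4.* Every step involves a constant number of unknowns, and polynomially many polynomials of polynomial degree and bit size. The closure in step 4 has a first-order definition in a constant number of variables. Since k is constant, all the lists have polynomial length and the running time is polynomial.

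By Lemma 3, there is a sequence of (ε,β(t))-equilibria with ε > 0 and (ε,t) → (0,0) whose patterns have excess at most r everywhere. By induction on i, the first i patterns of each such equilibrium occur in 𝓛_i, because its own values of z, ε, t and x realize the required sign vector. Infinitely many of these equilibria share one member of 𝓛_k, and a subsequence of those converges. So step 4 succeeds. By Lemma 2, any point it finds is a Nash equilibrium. ∎

## 6 Cycles of Wide Edges

Call a marked graph *private* if it meets three conditions.

- Each agent has one decision.
- Each decision D has a *cost*, which is a utility node of its owner with parents Fa(D). It also has a *type*, which is a root chance variable whose only children are D and that cost. The type is large if D is.
- No large variable lies in the families of two decisions.

Bounded variables, including actions, may be observed by anyone. Large variables may be observed through other chance variables.

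**Theorem 5.** *If a private graph has a cycle of wide edges, then for every sufficiently large constant b, finding a Nash equilibrium of its instances is PPAD-hard.*

*Proof.* We reduce from PURE-CIRCUIT, which is PPAD-complete [Deligkas et al., 2022]. In that problem each node is the output of exactly one gate and must receive a value in [0,1]; the values 0 and 1 are *pure*. A NOR gate must output 1 if both inputs are 0, and 0 if either input is 1. A PURIFY gate has one input and two outputs. At least one output must be pure, and both must equal the input when the input is pure.

Let D_1 → ⋯ → D_k → D_1 be a simple wide cycle, so k ≥ 2. Number it so that D_1 is not an ancestor of any other D_j in the MAID.

**A layered circuit.** We use *units* arranged in layers 1,…,2k, read modulo 2k. Each unit g has a threshold θ_g and one or two inputs in the next layer. We will force values x_g ∈ [0,1] to satisfy

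Σ_h w_{gh} x_h > θ_g + 0.1 ⇒ x_g = 1,
Σ_h w_{gh} x_h < θ_g − 0.1 ⇒ x_g = 0,  (3)

with the two conclusions exchanged in layer 1. The sums run over the inputs of g, and the smallest weight of each unit is 1.

Put the nodes of the PURE-CIRCUIT instance in layer 1. Copy every unit of layer 1 through layers 2k, 2k−1,…,2, using single-input units of threshold 1/2. Units in layer 1 read the final copies. A NOR output reads its two inputs with threshold 1/2. For a PURIFY gate, add a unit in layer 1 that negates the input, with threshold 1/2, and let the two outputs read this unit with thresholds 1/4 and 3/4. No number is within 0.1 of both thresholds. So any values satisfying (3) solve the instance.

Layer l belongs to the decision D_j with j ≡ l (mod k). Put lap(l) = 1 for l ≤ k and lap(l) = 2 otherwise. For a small δ to be chosen below, set

δ_l = δ^j,  η_l = δ^{5k+1}/(δ_{l−1} δ_l) ≤ δ^{3k+1}.

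**Wires.** Let U_j witness that D_j → D_{j+1} is wide. We build a filter on the variables other than types, with three kinds of wire.

1. For each layer l of D_j, *index wire l* follows a shortest path of large variables in H(D_j,U_j) from Fa(D_{j+1}) to Fa(D_j). By privacy it has at least one edge. Its entries are 0 or units, with prior proportional to 1 for 0 and δ_l for each unit. The first edge is *matched* if its first entry is an input of its second. Any other edge is matched if both ends show the same unit. The test is 1 on a matched edge and δ_l otherwise.
2. *Sign wire j* follows a shortest path from Fa(D_{j+1}) to Pa(U_j) inside the set K of (D_j,U_j). Its entries are ±1, except that sign wire 1 has entries ±1, ±2.
3. The *control wire* follows a directed path from D_1 to a parent of U_1, with entries 1 or 2. By the choice of D_1, it misses Fa(D_j) for j ≠ 1.

The last two kinds have uniform priors and equality tests. Tests of the first two kinds are assigned to requisite factors for (D_j,U_j), and control tests to the head of their edge. No wire visits a type: the neighbors of a type lie in one family, so a shortest path has no use for it.

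Apart from its tests, U_j for j ≠ 1 equals the last entry of sign wire j. For U_1, let s and t be the last entries of sign wire 1 and the control wire. Its value is (−1)^t sign(s) if |s| = t, and 0 otherwise. All other utilities except the costs are zero.

For a unit g in a layer l of D_j, define a labeling λ_g of Fa(D_j), excluding the type, as follows.

- The last vertex of index wire l and the first vertex of index wire l−1 show g. All other index entries are 0.
- Entries on sign wire 1 and on the control wire equal lap(l). All other sign entries are 1.

**Making decisions follow the filter.** The type of a decision contains its drawn label. For each index test assigned to the decision, it also contains a coin that lands heads with the corresponding probability δ_l. The *prescribed* action is the drawn label if no parent is ⊥, the equality tests hold, and every unmatched edge has heads. Otherwise it is ⊥.

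On the cycle, the type also contains an independent *mode*. The mode is *pass* with probability 1/3, *free-l* with probability η_l/3 for each of the decision's two layers l, and *fail* otherwise. Mode pass has the prescription above. The other modes prescribe ⊥, with one exception for each unit g in layer l. In the unique context c_g with mode free-l, labels λ_g and all coins heads, both ⊥ and the drawn label are allowed. Let x_g be the probability of choosing the label there.

Costs are zero on allowed actions, except for a payment specified below. They penalize all other actions by more than 2 plus the largest absolute payment. Since |U_j| ≤ 1, every equilibrium obeys the prescriptions at all contexts of positive probability. In λ_g no edge is matched and all equality tests hold. So a cycle decision V acts as a filter with keeping probability

(1/3) f_V · (1 + Σ_g η_{layer(g)} x_g · 1[the labels are λ_g]),  (4)

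where g ranges over its units.

Each c_g has positive probability, since λ_g extends to a labeling that is constant on every sign and control wire. Both actions allowed at c_g are also played, with the same non-type parents, in the modes pass and fail. Their values therefore do not depend on behavior at unreached contexts.

**The incentive at c_g.** Let g be in layer l of D_j. Choosing ⊥ gives U_j = 0. Multiply the expectation of U_j after choosing the label by P(c_g), and expand it using (4). A term consists of two things:

- a labeling of the ancestors of U_j that extends λ_g and passes the equality tests occurring in the sum;
- a set I of units, at most one for each other cycle decision, whose labelings λ_h it extends.

The number of terms is at most a polynomial L that does not depend on δ. Set δ = 1/(20L).

A *segment* of an index wire is a maximal run of vertices showing units, joined by matched edges whose tests occur in the sum. The number of segments is the number of unit entries minus the number of such edges. After we remove a common factor γ_g > 0, each term is therefore a value in {0,±1} times the weight

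∏_{l′} δ_{l′}^{(number of segments of wire l′)} · ∏_{h∈I} η_{layer(h)} x_h.

Put ω = δ^{5k+1} δ_{l−1}. The labeling λ_g forces segments on wires l−1 and l. We sort the terms by I.

- *I is empty.* These terms cancel when sign wire j is negated, since that wire misses Fa(D_j).
- *I = {h}, h is in layer l+1, and all of wire l is matched.* Then h is an input of g, and the value is −1 if l = 1 and +1 otherwise. Let a_{gh} x_h be the total weight of these terms. For each input h, privacy and the placement of the sign and control wires make λ_g and λ_h compatible. They have a common extension that passes the equality tests, matches all of wire l, and has every other unspecified index entry 0. Hence a_{gh} ≥ δ_{l−1} δ_l δ_{l+1} η_{l+1} = ω.
- *I = {h}, h is in layer l+1, and wire l is not all matched.* Wire l has at least two segments, so the weight is at most δ_l ω ≤ δω.
- *I = {h}, and h is in a layer l′ other than l±1.* Wires l′−1 and l′ are distinct from wires l−1 and l, and each has a segment. The weight is again at most δ_l ω.
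- *I = {h}, h is in layer l−1, and j ≠ 1.* The weight is at most δ_{l−2} δ_{l−1} δ_l η_{l−1} = δω.
- *I = {h}, h is in layer l−1, and j = 1.* If sign wire 1 misses Fa(D_k), the terms cancel by negation. Otherwise that wire shows lap(l−1) throughout, while the control wire shows lap(l). These differ, so the value is 0.
- *|I| ≥ 2.* The weight is at most δ^{6k+2} ≤ δω.

The total is thus γ_g(±Σ_h a_{gh} x_h + e), where |e| ≤ Lδω and the minus sign occurs exactly in layer 1.

Let p_g be the value of P(c_g) when all x_h are zero. In the analogous expansion of P(c_g), one term with empty I has weight δ_{l−1}δ_l ≥ δ^{2k}. Every term with nonempty I has weight at most δ^{3k+1}. Hence p_g ≤ P(c_g) ≤ (1+Lδ)p_g.

Put a_g = min_h a_{gh}. Let the cost node pay ∓θ_g γ_g a_g/p_g for choosing the label at c_g. The advantage of the label over ⊥, multiplied by P(c_g)/(γ_g a_g), is then within 2Lδ = 0.1 of

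±(Σ_h (a_{gh}/a_g) x_h − θ_g).

So every Nash equilibrium satisfies (3).

Because the graph is fixed, all the tables can be computed in polynomial time. Bounded variables lie on no index wire, so they, and the types of bounded decisions, have domains of constant size. ∎

Some restriction on shared large variables is necessary. Suppose two binary decisions observe one large public signal, and both utilities depend on all three variables. Both relevance edges are wide, but the game splits into one 2×2 game for each value of the signal.

## 7 Discussion and Future Work

We have refined the relevance graph into a network whose capacities govern what an agent must know, how much she randomizes, and how hard the game is to solve. Later work on MAIDs has used relevance qualitatively, to define subgames [Hammond et al., 2021] and to guarantee pure equilibria when there are no cycles [Fox et al., 2023]. The latter guarantee is the case of Corollary 1 in which the only circulation is zero. Blum et al. [2006] exploit graphical structure inside an SCC to speed up the steps of a continuation method, but without a polynomial bound on its total running time.

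The closest precursor of Theorem 3 is due to Datta [2006]. She shows that a generic sparse system of indifference equations has isolated solutions only if its dependency graph has a cycle cover. Hu et al. [2026] develop this line for network games. Those results use the pattern of dependence. Ours adds capacities imposed by the intervening variables, and applies to all equilibria of a generically perturbed MAID. The use of Sard's theorem follows Harsanyi [1973]. Lipton et al. [2003] and Stein et al. [2008] bound supports by payoff ranks, whereas in our bound one bottleneck limits every decision on its cycle.

The closest precursor of Theorem 4 is the algorithm of Garg et al. [2011] for two-player bilinear games in which one payoff matrix has constant rank. It requires a constant number of independent equality constraints on strategies, which in a Bayesian game means a constant number of types. Theorem 4 removes that restriction for Bayesian games. Write the first player's prior-weighted payoffs as Σ_{s≤r} α_s(t_1,d_1) ψ_s(t_2,d_2) with |ψ_s| ≤ 1, and make the types independent and uniform. Add a chance variable that takes the value ±s with probability (1 ± ψ_s)/(2r), and pay the first player ±rα_s. This variable is a bounded cut. Theorem 4 also allows any fixed number of agents and sequential moves.

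Measuring communication by dimension goes back to work on message spaces [Mount and Reiter, 1974]. Cuts are known to control ranks in Gaussian graphical models [Sullivant et al., 2010] and tensor networks [Cui et al., 2016]. Overlaying paths by means of product domains appears in the completeness proof of van Merwijk et al. [2022].

Several questions remain. Theorems 1 and 2 leave a gap that depends on the size of the graph. The exponent in Theorem 4 is very large, so the theorem locates a tractable class without giving a practical solver for it. Finally, the public-signal example suggests combining small cuts with conditioning on shared observations. We do not know whether this yields a complete classification beyond private graphs.
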